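\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\DeclareMathOperator{\diag}{diag}
\def\rbb{\mathbb{R}}
\def\trp{^{\top}}
\def\half{\tfrac{1}{2}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\LARGE \bf A Short Convergence Proof for a Reduced Order Direct Coupling Coherent Quantum Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of a theorem of Petersen and Huntington on reduced order direct coupling observers for closed linear quantum plants. For these observers, the estimation error is a constant matrix times the derivative of the observer variables. Its time average therefore tends to zero as soon as those variables have bounded coefficients, and this follows from conservation of energy. The proof consists of three one-line identities in the original coordinates. It assumes only that the variables to be estimated commute with each other and are constant in the uncoupled plant, which is weaker than the original hypothesis.
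\end{abstract}

\section{Introduction} \label{sec:intro}
A direct coupling coherent observer is a quantum system which is attached to a quantum plant through an interaction Hamiltonian, so that its outputs reproduce selected plant variables in a time averaged sense. Petersen \cite{PET14} introduced such observers for linear plants with zero Hamiltonian, and treated observer networks in \cite{PET15}. Petersen and Huntington \cite{PH16} then admitted plants with a non-zero Hamiltonian. Under a transfer function condition, they showed that $m$ linearly independent commuting variables can be estimated by an observer of order $m$ or $m+1$, whichever is even. Related papers consider discounted mean square criteria \cite{VP16} and moving averages for an oscillatory plant \cite{PET17}.

The proof in \cite{PH16}, which is the only proof of that theorem known to us, has two parts. The first splits the plant into two subsystems by a controllability decomposition, and determines the block structure of its commutation, Hamiltonian and output matrices. The second follows \cite{PET14,PET15}. It subtracts a steady state from the observer variables, solves the resulting equation by a matrix exponential, bounds the norm of that exponential, and then computes and estimates its integral.

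In this paper we prove the theorem without decomposing the plant and without solving any differential equation. The main point is that the observer equation, read from right to left, already expresses the estimation error as a time derivative. It remains only to see that the observer stays on a bounded energy surface. The argument applies whenever the estimated variables are commuting constants of motion of the closed linear plant. This includes all of the plants in \cite{PH16} and some others, such as a free particle whose momentum is to be estimated.

The observer design is that of \cite{PET14,PH16}. Those papers are also the source of the calculation showing that the estimated variables stay constant, and of the use of a conserved energy to obtain boundedness. Averaging the derivative of a bounded quantity is the classical device behind the virial theorem; e.g., see \cite{GPS02}. Our contribution is to apply this device directly to the estimation error, and to show that the remaining steps of the earlier proof can be omitted.

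\section{Quantum Systems} \label{sec:systems}
We use the standard model of a closed linear quantum system; e.g., see \cite{JNP08}. Let $n$ be even, and let $x$ be a vector of $n$ self-adjoint operators with $[x_j,x_k]=2i\Theta_{jk}$, where
\begin{equation}
\label{Theta}
\Theta=\diag(J,\ldots,J),\qquad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}
A Hamiltonian $\half x\trp Rx$, with $R$ real and symmetric, generates the dynamics
\begin{equation}
\label{system}
\dot x(t)=2\Theta Rx(t).
\end{equation}
Every system of this form preserves the commutation relations, and so is physically realizable. The only properties of $\Theta$ needed below are $\Theta\trp=-\Theta$ and $\Theta^2=-I$.

Any linear expression in the solution of (\ref{system}), such as an average of outputs over $[0,T]$, has the form $M(T)x(0)$ for a real matrix $M(T)$. We say that the expression tends to zero, or is $O(1/T)$, when $M(T)$ has that property. These coefficient matrices are also the quantities estimated in \cite{PH16}. By the triangle inequality, such convergence implies strong convergence on the common domain of the operators $x_j(0)$.

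The $j$th column of $M(T)$ is the value of the same expression on the real solution of (\ref{system}) which starts at the $j$th unit vector. Hence \emph{it suffices to prove linear identities and limits for real vector solutions of} (\ref{system}).

\section{Analysis of the Quantum Plant} \label{sec:analysis}
The plant is a system of the above type with $m\geq1$ outputs:
\begin{equation}
\label{plant}
\dot x_p=2\Theta_pR_px_p,\qquad z_p=C_px_p.
\end{equation}
Here $R_p\in\rbb^{n_p\times n_p}$ is symmetric, $C_p\in\rbb^{m\times n_p}$, and $\Theta_p$ is as in (\ref{Theta}). We assume that
\begin{equation}
\label{assumption}
C_p\Theta_pR_p=0,\qquad C_p\Theta_pC_p\trp=0.
\end{equation}
The first equation says that $z_p$ is constant in the uncoupled plant, and the second says that its components commute.

The conditions imposed in \cite{PH16}, where $\det R_p=0$ is also assumed, are
\begin{equation}
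\label{PHconditions}
\begin{gathered}
C_p(sI-\Theta_p)^{-1}R_p\equiv0,\\
C_p\Theta_pC_p\trp=0,\qquad \operatorname{rank}C_p=m.
\end{gathered}
\end{equation}
From $\Theta_p^2=-I$ we get $(sI-\Theta_p)^{-1}=(sI+\Theta_p)/(s^2+1)$. The first of these conditions is therefore equivalent to
\begin{equation}
\label{annihilate}
C_pR_p=0,\qquad C_p\Theta_pR_p=0.
\end{equation}
In particular, (\ref{PHconditions}) implies (\ref{assumption}).

\section{Direct Coupling Coherent Quantum Observers} \label{sec:observers}
An observer of even order $n_o$ has a vector of variables $x_o$ which commute with those of the plant, and a commutation matrix $\Theta_o$ as in (\ref{Theta}). It is specified by a symmetric matrix $R_o\in\rbb^{n_o\times n_o}$, a coupling matrix $R_c\in\rbb^{n_p\times n_o}$ and an output matrix $C_o\in\rbb^{m\times n_o}$. The total Hamiltonian is
\[
\half x_p\trp R_px_p+x_p\trp R_cx_o+\half x_o\trp R_ox_o,
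\]
so that (\ref{system}) gives the augmented system
\begin{equation}
\label{augmented}
\begin{aligned}
\dot x_p&=2\Theta_p(R_px_p+R_cx_o),&\quad z_p&=C_px_p,\\
\dot x_o&=2\Theta_o(R_ox_o+R_c\trp x_p),&\quad z_o&=C_ox_o.
\end{aligned}
\end{equation}
The following notion is taken from \cite{PET14,PH16}.

\begin{definition}
\label{D1}
The triple $(R_o,R_c,C_o)$ is a \emph{direct coupled linear quantum observer} for the plant (\ref{plant}) if the outputs of (\ref{augmented}) satisfy
\begin{equation}
\label{convergence}
\lim_{T\to\infty}\frac1T\int_0^T\big(z_p(t)-z_o(t)\big)\,dt=0.
\end{equation}
\end{definition}

\section{Constructing the Reduced Order Observer} \label{sec:construction}
Let $n_o$ be whichever of $m$ and $m+1$ is even. Take any matrices $R_o$, $R_c$, $C_o$ and $\beta\in\rbb^{n_o\times m}$ such that
\begin{equation}
\label{design}
R_c=C_p\trp\beta\trp,\qquad R_o>0,\qquad -C_oR_o^{-1}\beta=I.
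\end{equation}
For instance, we may take $R_o=I$, let $C_o$ consist of the first $m$ rows of $I$, and put $\beta=-C_o\trp$.

By Section \ref{sec:systems}, we need only consider a real solution of (\ref{augmented}). The observer equation reads
\begin{equation}
\label{observer}
\dot x_o=2\Theta_of,\qquad\text{where } f=R_ox_o+\beta z_p.
\end{equation}

First, $z_p$ is constant, because (\ref{assumption}) gives
\begin{equation}
\label{step1}
\dot z_p=2C_p\Theta_pR_px_p+2C_p\Theta_pC_p\trp\beta\trp x_o=0.
\end{equation}

Second, $x_o$ is bounded. By (\ref{observer}), (\ref{step1}) and the skew-symmetry of $\Theta_o$,
\begin{equation}
\label{step2}
\tfrac{d}{dt}\big(\half x_o\trp R_ox_o+x_o\trp\beta z_p\big)
=f\trp\dot x_o=2f\trp\Theta_of=0.
\end{equation}
The conserved quantity is a positive definite quadratic form in $x_o$ plus a fixed linear function of $x_o$, so its level sets are bounded.

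Third, the error is a derivative. Since $\Theta_o\dot x_o=-2f$, the last condition in (\ref{design}) gives
\begin{equation}
\label{step3}
z_p-z_o=-C_oR_o^{-1}f=\half C_oR_o^{-1}\Theta_o\dot x_o.
\end{equation}
Consequently,
\[
\frac1T\int_0^T(z_p-z_o)\,dt
=C_oR_o^{-1}\Theta_o\,\frac{x_o(T)-x_o(0)}{2T},
\]
which is $O(1/T)$ because $x_o$ is bounded. This completes the proof of the following result.

\begin{theorem}
\label{T1}
Let the plant (\ref{plant}) satisfy (\ref{assumption}), and let $n_o$ be whichever of $m$ and $m+1$ is even. Then matrices satisfying (\ref{design}) exist, and every such choice is a direct coupled linear quantum observer of order $n_o$ for this plant. Moreover, in the augmented system, $z_p(t)=z_p(0)$ for all $t\geq0$ and
\[
\frac1T\int_0^Tz_o(t)\,dt=z_p(0)+O(1/T).
\]
\end{theorem}

The paper \cite{PH16} places the same conditions on $R_o$, $C_o$ and $\beta$, but writes the coupling matrix in transformed coordinates. We check that it is the same matrix. Let $[\,P_1\;\;P_2\,]$ be any orthogonal matrix in which the columns of $P_1$ span the range of $[\,R_p\;\;\Theta_pR_p\,]$. In \cite{PH16}, such a matrix is obtained from a singular value decomposition, and the coupling is defined by
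\begin{equation}
\label{PHcoupling}
R_c=P_2\tilde R_c,\qquad \tilde R_c=(C_pP_2)\trp\beta\trp.
\end{equation}
Under (\ref{PHconditions}), equation (\ref{annihilate}) gives $C_pP_1=0$, and hence
\[
R_c=P_2P_2\trp C_p\trp\beta\trp
=(I-P_1P_1\trp)C_p\trp\beta\trp=C_p\trp\beta\trp.
\]
As (\ref{PHconditions}) implies (\ref{assumption}), we recover Theorem 1 of \cite{PH16} in full.

\begin{corollary}
\label{C1}
Let the plant (\ref{plant}) satisfy (\ref{PHconditions}), and let $n_o$ be as in Theorem \ref{T1}. Suppose that $R_o>0$, that $-C_oR_o^{-1}\beta=I$, and that $R_c$ is given by (\ref{PHcoupling}). Then $(R_o,R_c,C_o)$ is a direct coupled linear quantum observer of order $n_o$; that is, (\ref{convergence}) holds.
\end{corollary}

\section{Illustrative Example} \label{sec:example}
Let the plant be a free particle with $x_p=(q_p,p_p)\trp$, and let the variable to be estimated be its momentum:
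\[
R_p=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
C_p=\begin{bmatrix}0&1\end{bmatrix}.
\]
Since $C_pJ=[\,-1\;\;0\,]$, the conditions (\ref{assumption}) hold. However, $C_pR_p\neq0$, so (\ref{PHconditions}) fails. The hypothesis of Theorem \ref{T1} is thus strictly weaker than that of \cite{PH16}.

Take $x_o=(q_o,p_o)\trp$, $R_o=I$, $C_o=[\,1\;\;0\,]$ and $\beta=-C_o\trp$. Then $z_p=p_p$, $z_o=q_o$, and (\ref{augmented}) becomes
\[
\begin{aligned}
\dot q_p&=2(p_p-q_o),&\qquad \dot p_p&=0,\\
\dot q_o&=2p_o,&\qquad \dot p_o&=2(p_p-q_o).
\end{aligned}
\]
The last equation is the identity (\ref{step3}): the observer momentum accumulates the estimation error. For a real solution, the point $(q_o,p_o)$ moves on a circle centred at $(p_p,0)$, in agreement with (\ref{step2}), so the accumulated error stays bounded. Explicitly,
\[
\begin{aligned}
\frac1T\int_0^T(z_p-z_o)\,dt
={}&\frac{\sin2T}{2T}\big(p_p(0)-q_o(0)\big)\\
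&+\frac{\cos2T-1}{2T}\,p_o(0).
\end{aligned}
\]
This also shows that the rate $O(1/T)$ in Theorem \ref{T1} cannot be improved in general.

\begin{thebibliography}{9}

\bibitem{PET14}
I.~R. Petersen, ``A direct coupling coherent quantum observer,'' in \emph{Proceedings of the 2014 IEEE Multi-conference on Systems and Control}, Antibes, France, 2014, arXiv:1408.0399.

\bibitem{PET15}
I.~R. Petersen, ``Time averaged consensus in a direct coupled distributed coherent quantum observer,'' in \emph{Proceedings of the 2015 American Control Conference}, Chicago, IL, 2015, pp. 80--85, arXiv:1503.01457.

\bibitem{PH16}
I.~R. Petersen and E.~H. Huntington, ``A reduced order direct coupling coherent quantum observer for a complex quantum plant,'' in \emph{Proceedings of the 2016 European Control Conference}, Aalborg, Denmark, 2016, pp. 1430--1433, arXiv:1603.04949.

\bibitem{VP16}
I.~G. Vladimirov and I.~R. Petersen, ``Directly coupled observers for quantum harmonic oscillators with discounted mean square cost functionals and penalized back-action,'' 2016, arXiv:1602.06498.

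\bibitem{PET17}
I.~R. Petersen, ``A direct coupling coherent quantum observer for an oscillatory quantum plant,'' in \emph{Proceedings of the 1st IEEE Conference on Control Technology and Applications}, 2017, pp. 928--932, arXiv:1706.06248.

\bibitem{GPS02}
H.~Goldstein, C.~Poole, and J.~Safko, \emph{Classical Mechanics}, 3rd~ed. San Francisco: Addison-Wesley, 2002.

\bibitem{JNP08}
M.~R. James, H.~I. Nurdin, and I.~R. Petersen, ``${H}^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~8, pp. 1787--1803, 2008.

\end{thebibliography}

\end{document}
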